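# Labels of Random Queries Suffice for Reconstructing the Training Data of Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact real-valued outputs of a kernel model at random points are known to determine its training data. It is much less clear what can be recovered, and at what computational cost, when each output is a single bit. We prove that the predicted labels of a kernel classifier on polynomially many uniformly random inputs suffice to reconstruct, in polynomial time and with vanishing error, almost all training points whose coefficients are not unusually small. The attacker chooses no queries, does not know the kernel, and may receive labels that are flipped with probability close to one half. The result holds for nearly orthogonal training sets of any polynomial size in the dimension. It covers kernel regression and support vector machines with the RBF kernel, the Laplace kernel and the NTK.

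## 1 Introduction

A common way to protect a model trained on sensitive data is to reveal only its decisions. The owner may go further, refusing inputs chosen by outsiders and releasing only the labels of public, unlabeled examples, perhaps with noise. Such labels are meant to convey what the model has learned about the population and to say little about individuals.

Barzilai et al. (2025) showed that hiding the parameters of a kernel model is not enough. They proved that its exact values at sufficiently many random points determine its training data, and they recovered images by minimizing a non-convex loss. Their theorem gives no efficient algorithm and needs every digit of every output. With labels, even uniqueness is in doubt, because multiplying a predictor by a positive function changes none of its decisions. This leads to our question: *Can the training data of a kernel classifier be reconstructed efficiently from its labels on random inputs?*

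We show that in high dimension it can. Our contributions are as follows.

1. We give a polynomial-time attack that uses only noisy labels of i.i.d. uniform inputs. It fits a student model by a convex program and decomposes one of the student's coefficient tensors.
2. We prove that the attack recovers all but a vanishing fraction of the points with non-negligible coefficients, with few false positives (Theorem 1). The number of training points may be any fixed power of the dimension. Neither the data nor the coefficients need be random or generic.
3. For kernel regression and SVMs with arbitrary training labels, we show that the attack recovers almost all *memorized* examples, provided these form a constant fraction of the data (Corollary 2).

## 2 Related Works

**Data Reconstruction.** The closest work is Barzilai et al. (2025), whose model of i.i.d. unlabeled queries we keep. Tramèr et al. (2016) had observed empirically that the confidence scores of kernel logistic regression leak training points. Many other attacks and guarantees use parameters or gradients (Haim et al., 2022; Wang et al., 2023; Iurada et al., 2025; Shen et al., 2026).

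**Label-Only Extraction.** Lowd and Meek (2005) extract linear classifiers from labels. Ali et al. (2014) recover the span of the support vectors when there are fewer of them than dimensions. Carlini et al. (2025) extract ReLU networks from the bends in their decision boundaries. These attacks search adaptively for boundary points, which our attacker cannot do.

**Tensor Methods and Polynomials.** Sums of ridge functions can be learned by moment methods when the expected response is the sum itself (Janzamin et al., 2015), or from chosen value queries (Liu, 2025). Our difficulty is to obtain a usable tensor from signs. The final decomposition step adapts the Gaussian contractions and spectral clipping of Ma et al. (2016) and Schramm and Steurer (2017). We also use the classical fact that a short sum of products has many singular points, which underlies the notion of strength (Schmidt, 1985; Ananyan and Hochster, 2020). Lemma 5 is in the spirit of Kane (2017), who showed that poor anti-concentration forces a polynomial to decompose.

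## 3 Preliminaries on Kernel Classifiers

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$. There the RBF kernel, the Laplace kernel and the NTK all take the form $\kappa(\langle z,x\rangle)$, with $\kappa$ bounded and smooth near $0$. We assume only these properties, with $\kappa$ independent of $d$. The attacked model is

$$f(z)=b+\sum_{i=1}^N\alpha_i\,\kappa(\langle z,x_i\rangle),\qquad y(z)=\operatorname{sign}f(z),$$

where $b$ may be zero and ties are broken arbitrarily. The attacker receives independent uniform points $z_1,\dots,z_m\in\mathbb S$ with their labels. Each label is flipped independently with a known probability $\eta<1/2$. Let $\tilde y_j$ be the observed label divided by $1-2\eta$, so that $\mathbb E[\tilde y_j\mid z_j]=y(z_j)$.

We identify a *form* (homogeneous polynomial) $P$ of degree $l$ with the symmetric tensor satisfying $P(v)=\langle P,v^{\otimes l}\rangle$. The norm $\|\cdot\|$ is Euclidean or Frobenius. The symbols $\nabla$ and $\Delta$ denote the gradient and Laplacian on $\mathbb S$.

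## 4 Label-Based Reconstruction Attack

The attack estimates a reweighted version of the tensor

$$F=\sum_{i=1}^N\alpha_i\,x_i^{\otimes k}$$

for a large constant $k$. Besides $k$, it is given $N$ and two constants $\nu\ge1$ and $\tau\in(0,1)$, whose meaning appears in Section 5. Set

$$\mu=d^{-1/\nu},\qquad \delta=\mu^{1/6},\qquad \beta=\frac{4}{\tau^2\sqrt N},\qquad a=\lceil 2\nu^2+\nu\rceil .$$

The student is a polynomial $p=\sum_{l=0}^K P_l$ of constant degree $K>k$, with $P_l$ a form of degree $l$. Define its *disagreement* and its *slope* by

$$\mathcal L(p)=\mathbb E\big[\,|p|-y\,p\,\big],\qquad \Lambda(p)=-\mathbb E\big[\,y\,\Delta p\,\big].$$

The disagreement is convex and vanishes when $p$ has the signs of $f$. The slope is linear and, after integration by parts, measures how steeply $p$ crosses the decision boundary. Let $\hat{\mathcal L}$ and $\hat\Lambda$ be the sample averages, with $\tilde y_j$ in place of $y$. For a constant $B_0$, the attacker solves the semidefinite program

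$$
\begin{aligned}
\min_{p,\,T,\,S}\quad&\|T\|+\beta\|S\|_*+\delta\sum_{l=k}^K\|P_l\|\\
\text{s.t.}\quad&T+S=P_k,\qquad \hat{\mathcal L}(p)\le d^{-K/4},\qquad \hat\Lambda(p)\ge1,\qquad \max_l\|P_l\|\le d^{B_0}.
\end{aligned}\tag{1}
$$

Here $\|S\|_*$ is the nuclear norm of $S$ as a $d^a\times d^{k-a}$ matrix. The role of $S$ is to absorb exceptionally large coefficients.

> **Algorithm 1: Label-Based Kernel Reconstruction Attack**
>
> 1. Solve (1), and view $T/\|T\|$ as a three-way array of shape $d^a\times d^a\times d^{k-2a}$.
> 2. In each of its three matrix flattenings in turn, lower all singular values above $\tau/\sqrt N$ to that level. Multiply by $\sqrt N/\tau$ and call the result $T'$.
> 3. Repeat polynomially many times:
>    - Draw a standard Gaussian vector $g$. Let $\hat u,\hat u'$ be the top singular vectors of $T'(\cdot,\cdot,g)$, and let $\hat v\propto T'(\hat u,\hat u',\cdot)$.
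>    - For $\lceil\log_2d\rceil$ rounds, replace each of $\hat u,\hat u',\hat v$ by the normalized contraction of $T'$ with the other two.
>    - Let $\hat x$ be the top left singular vector of $\hat u$ as a $d\times d^{a-1}$ matrix. Accept it if $|\langle T',\hat x^{\otimes k}\rangle|\ge1-\mu^{1/48}$.
> 4. Return a maximal family of accepted points with pairwise inner products in $[-\frac12,\frac12]$.

### 4.1 Use Cases

**Kernel Regression and Support Vector Machines.** Let $Y\in\{\pm1\}^N$ be the training labels and $\mathbf K$ the kernel matrix. With $b=0$, both methods choose $\alpha$ to minimize

$$\Phi(\alpha)=\tfrac12\alpha^\top(\mathbf K+\lambda\,\mathrm{Id})\alpha-Y^\top\alpha .\tag{2}$$

Regression has no constraints and a constant ridge $\lambda\ge0$. The SVM has $\lambda=0$ and requires $0\le Y_i\alpha_i\le C_{\rm svm}$, for a constant $C_{\rm svm}\in(0,\infty]$.

**Kernel Density Estimation.** A density estimate thresholded to flag anomalies has equal coefficients. A Parzen window classifier has $\alpha_i=Y_i$.

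## 5 Theoretical Guarantees

**Definition 1.** The classifier is *$(\nu,\tau)$-admissible* if:

- $d^{1/\nu}\le N\le d^{\nu}$, and $|\langle x_i,x_j\rangle|\le d^{-1/\nu}$ for $i\ne j$;
- each label has probability at least $d^{-\nu}$ on a uniform input;
- the set $I=\{i:|\alpha_i|\ge\tau\|\alpha\|/\sqrt N\}$ has at least $\tau N$ elements.

**Theorem 1.** *Fix $\nu\ge1$, $\tau\in(0,1)$, a kernel $\kappa$, and an integer $k\ge100\nu^2a$ with $\kappa^{(k)}(0)\neq0$. There are constants $K,B_0,B_1$, depending only on $\nu$ and $k$, such that the following holds for all large $d$. Let the classifier be $(\nu,\tau)$-admissible, let $\eta\le\frac12-d^{-\nu}$, and put $\varepsilon=d^{-1/(200\nu)}$. Algorithm 1, with sample size and running time at most $d^{B_1}$, returns with probability at least $1-1/d$ a list of at most $(1+\varepsilon)N$ points such that:*

1. *for all but $\varepsilon N$ indices $i\in I$, some output is within $\varepsilon$ of $x_i$ or $-x_i$;*
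2. *all but $\varepsilon N$ outputs are within $\varepsilon$ of some $\pm x_i$.*

*If $\kappa^{(k)}(0)$ and $\kappa^{(k+1)}(0)$ are both positive, a second run with $k+1$ removes the sign ambiguity in item 1 and also recovers $\operatorname{sign}\alpha_i$.*

The algorithm never evaluates the kernel. Any large even $k$ works for the RBF kernel, the Laplace kernel and the NTK, and the last sentence of the theorem applies to the first two (Appendix B). The near-orthogonality condition holds with high probability for $N\le d^\nu$ uniform points when $\nu>2$. In that case the queries are simply fresh samples from the data distribution. For the density-based classifiers, $I$ is the entire training set.

For trained models, the coefficients are tied to memorization. Let $f_{-i}$ be the model trained without example $i$. Following the leave-one-out view of Feldman (2020), call the example *memorized* if $Y_if_{-i}(x_i)\le\frac12$. This includes every example that $f_{-i}$ misclassifies. For i.i.d. data, the expected memorized fraction is therefore at least the Bayes error.

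**Corollary 2.** *Let $f$ be trained by (2) on arbitrary labels, with the RBF kernel, the Laplace kernel or the NTK. Suppose that the first two conditions of Definition 1 hold and that a fixed positive fraction of the examples is memorized. Then, for a suitable constant $\tau$, the attack recovers with high probability all but $\varepsilon N$ of the memorized examples to within $\varepsilon$. For the NTK this is up to sign. For the other two kernels, the signs and the training labels are recovered too.*

The proofs are in Appendix A. Predicting the labels accurately is not enough, since the student may be $Uf$ for a positive function $U$. The degree-$k$ part of $Uf$ can be far larger than $F$ and unrelated to it.

The key is that this ambiguity has algebraic structure. At a zero of $f$, the Taylor forms satisfy

$$(Uf)_k=U_0f_k+\big(U_1f_{k-1}+\dots+U_{k-1}f_1\big).$$

The bracket is a sum of fewer than $k$ products, whatever $U$ is. We prove that every such sum is nearly orthogonal to every well-spread combination of the tensors $x_i^{\otimes k}$ (Lemma 3). The slope constraint supplies a boundary point at which $U_0$ is not small. Up to lower-order terms, the bracket can then only increase the objective of (1), so the minimizer nearly eliminates it. The remaining work makes this reasoning stable at inverse-polynomial accuracy, without any regularity assumption on the boundary.

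## 6 Discussion and Limitations

Withholding scores, forbidding chosen queries and randomizing each answer do not together protect an admissible classifier from a polynomial-time attacker. The attack also needs little numerical precision. By Lemma 6(a), rounding inputs and scores to a sufficiently large multiple of $\log d$ bits changes none of the labels it uses, with high probability.

The result is asymptotic and its exponents are very large, so we do not claim a practical attack. It treats two classes, uniform queries and nearly orthogonal data, and natural images are more correlated than this. Reconstruction is approximate and may miss a vanishing fraction of $I$. The optimal sample complexity and the case of strongly correlated data remain open.

## Appendix A: Proofs

### A.1 Conventions

Throughout, $d$ is large. Constants $C$ may depend on $\nu,\tau,k,K,\kappa$. Exponents named $A$ or $B$ (with any decoration), and the exponent in $\mathrm{poly}=d^{O(1)}$, depend only on $\nu$, $k$ and exponents already fixed. **Until $K$ is chosen in Section A.6, no exponent depends on it.**

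We use four standard facts.

- *Caps.* For a unit vector $x$, $\Pr(|\langle x,z\rangle|\ge t)\le2e^{-dt^2/2}$.
- *Cheeger's inequality.* For Lipschitz $\varphi$ on $\mathbb S$, $\min_c\mathbb E|\varphi-c|\le C\,\mathbb E\|\nabla\varphi\|$.
- *Carbery and Wright (2001).* For a nonzero polynomial $R$ of degree at most $k$ in a Gaussian vector, $\Pr(|R|\le t\|R\|_{L^2})\le Ct^{1/k}$.
- *Gaussian series (Tropp, 2015, Theorem 4.1.1).* If $n\times n$ matrices satisfy $\sum M_jM_j^\top\preceq\mathrm{Id}$ and $\sum M_j^\top M_j\preceq\mathrm{Id}$, and the $g_j$ are independent standard Gaussians, then $\mathbb E\|\sum g_jM_j\|_{\rm op}\le\sqrt{2\log 2n}$.

Multiply $\kappa$ by a smooth cutoff that equals $1$ near $0$ and is supported where $\kappa$ is smooth. This changes $f$ only on a set of measure $e^{-\Omega(d)}$, which the samples miss with high probability. We may thus assume that all derivatives of $\kappa$ are bounded on $\mathbb R$, and that each label has probability at least $d^{-\nu}/2$.

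By rescaling, and negating both $\kappa$ and $\alpha$ if necessary, assume $\|\alpha\|=\sqrt N$ and $\kappa^{(k)}(0)=k!$. Both labels occur, so $|b|\le CN$. Hence $f$ and its derivative tensors of any fixed order have norm at most $CN$.

Call a smooth function on $\mathbb R^d$ *$B$-tame* if its derivative tensors of orders $0,\dots,k+1$ have norm at most $d^B$ on the unit ball. Write $\varphi_l[w]$ for the degree-$l$ Taylor form of $v\mapsto\varphi(w+v)$.

By the choice of $a$, for every $l\ge a$,

$$\big\|\big(\langle x_i,x_j\rangle^l\big)_{ij}-\mathrm{Id}\big\|_{\rm op}\le N\mu^a\le\frac1{dN}.\tag{3}$$

Call $z\in\mathbb S$ *typical* if $\max_i|\langle x_i,z\rangle|\le d^{-1/3}$. We have $f_k[w]=\sum_i\alpha_i\kappa^{(k)}(\langle x_i,w\rangle)x_i^{\otimes k}/k!$. So for $w$ within $1/d$ of a typical point, (3) gives

$$\|f_k[w]-F\|\le Cd^{-1/3}\sqrt N.\tag{4}$$

### A.2 Forms of Low Strength

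A degree-$k$ form has *low strength* if it lies in an ideal generated by at most $k+1$ forms with degrees between $1$ and $k-1$.

**Lemma 3.** *(a) Every form $e$ of low strength satisfies $\sum_i|e(x_i)|\le\delta^2\sqrt N\,\|e\|$.*

*(b) If $w$ is within $1/d$ of a typical point, then $f_k[w]$ is at distance more than $1$ from every form of low strength.*

*Proof.* (a) Let $\|e\|=1$, and order the points so that $|e(x_i)|$ is non-increasing. Fix $n\le N$, put $r=2k+3$, and draw $i_1,\dots,i_r$ independently and uniformly from $\{1,\dots,n\}$.

The form $q(c)=e(\sum_jc_jx_{i_j})$ is a sum of $k+1$ products of two forms of positive degree. These $2k+2$ factors are forms in $2k+3$ variables, so they have a common nonzero root $c\in\mathbb C^r$. By the product rule, every partial derivative of $q$ vanishes at $c$. Scale $c$ so that its largest coordinate is $c_j=1$. Expanding $\partial_jq(c)=0$ gives

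$$|e(x_n)|\le|e(x_{i_j})|\le\sum_{j_1,\dots,j_k\text{ not all equal}}\big|\langle e,x_{i_{j_1}}\otimes\dots\otimes x_{i_{j_k}}\rangle\big|.$$

Consider a term in which the distinct values among $j_1,\dots,j_k$ have multiplicities $l_1,\dots,l_s$, where $s\ge2$. Let $\Sigma_l=\frac1n\sum_{i\le n}x_i^{\otimes l}(x_i^{\otimes l})^\top$. Its operator norm is that of the Gram matrix divided by $n$, which is at most $1/n+\mu^l$. By independence, the term has mean square

$$\langle e,(\Sigma_{l_1}\otimes\dots\otimes\Sigma_{l_s})e\rangle\le\prod_{t=1}^s\Big(\frac1n+\mu^{l_t}\Big)\le C\Big(\frac1{n^2}+\frac\mu n+\mu^k\Big).$$

Since $\mu^k\le\mu/N$, taking expectations yields $|e(x_n)|\le C(1/n+\sqrt{\mu/n})$. The sum over $n$ is at most $C(\log N+\sqrt{\mu N})$. This is at most $\mu^{1/3}\sqrt N$, because $1/\mu\le N\le d^\nu$.

(b) Otherwise (4) gives a form $e$ of low strength with $\|F-e\|=o(\sqrt N)$, and hence $\|e\|\le2\sqrt N$. By (a) and (3),

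$$\sum_i|F(x_i)|\le2\delta^2N+\sqrt{2N}\,\|F-e\|=o(N).$$

But $F(x_i)=\alpha_i+o(1)$ and $\sum_i|\alpha_i|\ge\tau^2N$. ∎

### A.3 Approximate Division

A function that vanishes on a regular zero set of $g$ is locally a multiple of $g$. We need a stable version whose exponents do not depend on the dimension.

**Lemma 4.** *There is $\theta=\theta(k)\in(0,\frac1{14}]$ such that for every $B$ there is $B'$ for which the following hold, for all $0<s\le d^{-B'}$ and all $B$-tame $g$.*

*(a) The set $\Omega'=\{z\in\mathbb S:|g|\le s,\ \|\nabla g\|\ge s^\theta/2\}$ has measure at most $s^{1-7\theta}$.*

*(b) Suppose $|g|\le s$ and $\|\nabla g\|\ge s^\theta$ on a set $\Omega\subseteq\mathbb S$ of measure at least $s^{1+\theta}$. Then some $w\in\Omega'$ within $s^\theta$ of $\Omega$ has the following property. For every $B$-tame $h$ with $|h|\le s$ on $\Omega$, and every $1\le l\le k$, the form*

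$$h_l[w]-\omega\,g_l[w],\qquad \omega=\frac{\langle\nabla h(w),\nabla g(w)\rangle}{\|\nabla g(w)\|^2},$$

*is within $s^\theta$ of the ideal generated by $\langle w,v\rangle,\ \langle v,v\rangle,\ g_1[w],\dots,g_{l-1}[w]$.*

*Proof.* For $w\in\mathbb S$, use the chart $\psi_w(v)=(w+v)/\sqrt{1+\langle v,v\rangle}$ on $w^\perp$. Put $G=g\circ\psi_w$, $H=h\circ\psi_w$ and $Q=s^{-\theta}$.

Choose $B'$ so that $Q$ exceeds $d^{k}$, the Lipschitz constant of $\|\nabla g\|$, and all derivatives of $G$ and $H$ up to order $k+1$ on the unit ball. Exponents written $O(1)$ in this proof depend only on $k$. On polynomials of degree at most $k$, the coefficient norm and the standard Gaussian $L^2$ norm agree up to a factor $Q^{O(1)}$.

*A random step.* For $\rho\le Q^{-5}$, draw $w$ uniformly, draw $v\sim\mathcal N(0,\rho^2\mathrm{Id})$ in $w^\perp$, and set $w'=\psi_w(v)$. The law of $(w,w')$ is rotation invariant, so the pair is exchangeable and $w'$ is uniform. The event $\|v\|>\rho Q$ has probability at most $e^{-Q}$, which is negligible compared with any fixed power of $s$.

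Suppose $\|\nabla g(w)\|\ge1/(4Q)$. Write $v=(t,u)$, where $t$ is the coordinate along $\nabla g(w)$. In the box $|t|,\|u\|\le\rho Q$ we have $\partial_tG\ge1/(8Q)$. Thus, for each $u$ with $\|u\|\le\rho Q$,

$$\Pr_t\big(|t|\le\rho Q,\ |G(t,u)|\le s\big)\le16sQ/\rho.\tag{5}$$

If also $|g(w)|\le s\le\rho^2$, then $|G(0,u)|\le2Q^3\rho^2$. So $G(\cdot,u)$ has a root with $|t|\le\rho$, and $|G|\le s$ within distance $s/Q$ of that root. In this case the probability in (5) is at least $s/(CQ\rho)$.

*Part (a).* Take $\rho=Q^{-5}$. If $w'\in\Omega'$ and $\|v\|\le\rho Q$, then $\|\nabla g(w)\|\ge1/(4Q)$. So (5) gives $\Pr(\Omega')\le16sQ^6+e^{-Q}\le sQ^7$.

*Choosing $w$ in part (b).* Take $\rho=s^{1/(k+1)}$, which is at most $Q^{-5}$ for small $\theta$. By the lower bound following (5), a step from any point of $\Omega$ lands in $\Omega'$ with probability at least $s/(CQ\rho)$. Exchangeability gives

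$$\Pr(w\in\Omega',\,w'\in\Omega)\ge s^2/(CQ^2\rho).$$

By (a), some $w\in\Omega'$ has $\Pr(w'\in\Omega\mid w)\ge s/(CQ^9\rho)$. Fix this $w$, and let $\mathcal U$ be the set of $u$ for which $\psi_w(t,u)\in\Omega$ for some $(t,u)$ in the box. By (5), $\mathcal U$ has Gaussian measure at least $Q^{-11}$. In particular, $w$ is within $2\rho Q\le s^\theta$ of $\Omega$.

*Division.* Let $G_l,H_l$ be the Taylor forms of $G,H$ at $0$, so that $G_1=\|\nabla g(w)\|\,t$. Put $R_0=H_0$. For $l=1,\dots,k$, define forms $U_{l-1}(t,u)$ and $R_l(u)$ by division by $t$ with remainder:

$$U_{l-1}G_1+R_l=H_l-\sum_{j=0}^{l-2}U_jG_{l-j}.\tag{6}$$

All these forms have norm at most $Q^{O(1)}$, and $U_0=\omega$. Let $U=\sum U_j$ and $R=\sum R_l$. Taylor's theorem gives, in the box,

$$\big|H-U\cdot(G-g(w))-R\big|\le Q^{O(1)}\rho^{k+1}=Q^{O(1)}s.$$

Hence $|R|\le Q^{O(1)}s$ on $\mathcal U$. By the Carbery–Wright inequality, $\|R\|_{L^2}\le Q^{O(1)}s$ under $\mathcal N(0,\rho^2\mathrm{Id})$. Rescaling gives $\|R_l\|\le Q^{O(1)}s/\rho^k=Q^{O(1)}\rho$. This is at most $s^\theta$ when $\theta$ is small in terms of $k$.

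As power series, $\psi_w(v)\equiv w+v$ modulo $\langle v,v\rangle$. Extend forms from $w^\perp$ to $\mathbb R^d$ by orthogonal projection. Then

$$G_l\equiv g_l[w],\qquad H_l\equiv h_l[w]\qquad\text{modulo }\langle w,v\rangle,\ \langle v,v\rangle.\tag{7}$$

By (6) and (7), the form $h_l[w]-\omega g_l[w]-R_l$ lies in the stated ideal. ∎

### A.4 The Decision Boundary Is Non-Degenerate

**Lemma 5.** *For every $A$ there are $A_1$ and a Lipschitz function $\chi:\mathbb S\to[0,1]$ that vanishes wherever $\|\nabla f\|<d^{-A_1}$ and satisfies $\Pr(\chi<1)+\mathbb E\|\nabla\chi\|\le d^{-A}$.*

*Proof.* Let $X_{ij}=z_i\partial_j-z_j\partial_i$, where subscripts denote coordinates. On $\mathbb S$ we have $|X_{ij}\varphi|\le\|\nabla\varphi\|$. A *word of length $l$* is the result of applying $l$ such fields to $f$. Words of length at most $k$ are $B$-tame for a fixed $B$. Let $M_l(z)$ be the largest absolute value at $z$ of a word of length between $1$ and $l$. It is poly-Lipschitz.

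*Step 1: at a typical point $w$, $M_k(w)\ge1/\mathrm{poly}$.* For a unit vector $u\perp w$, the field $\sum_{i,j}w_iu_jX_{ij}$ generates the great circle $w\cos t+u\sin t=\psi_w(u\tan t)$. So the derivatives of $f$ of orders $1,\dots,k$ along this circle are at most $\mathrm{poly}\cdot M_k(w)$ at $t=0$. The same bound follows for the norm of the degree-$k$ Taylor form of $f\circ\psi_w$. By (7), $f_k[w]$ is that close to a form of low strength, and Lemma 3(b) gives the claim.

*Step 2: thin neighborhoods of degenerate points.* Take $t_k=d^{-A'}$ with $A'$ large, and set $t_{l-1}=t_l^{3/\theta}$. For $2\le l\le k$, let

$$\Gamma_l=\{z\text{ typical}:M_{l-1}(z)<t_{l-1},\ M_l(z)\ge t_l\}.$$

On the $t_{l-1}$-neighborhood of $\Gamma_l$ we have $M_{l-1}\le s:=\mathrm{poly}\cdot t_{l-1}$. At each of its points, some word of length exactly $l$ has absolute value at least $t_l/2\ge s^\theta$. We claim that this neighborhood has measure at most $d^{2k}s^{1+\theta}$.

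Suppose not. There are at most $d^{2k}$ words of length $l-1$, so one of them, $g$, satisfies the hypotheses of Lemma 4(b) on a subset $\Omega$ of the neighborhood. Since $l\ge2$, we may take $h=X_{ij}f$ for every $i,j$. We obtain a single point $w$ at which every $(X_{ij}f)_{k-1}[w]$ is within $s^\theta$ of the ideal

$$\mathcal J=\big(\langle w,v\rangle,\ \langle v,v\rangle,\ g_1[w],\dots,g_{k-1}[w]\big).$$

Omitting $[w]$, we have $(X_{ij}f)_{k-1}=w_i\partial_jf_k-w_j\partial_if_k+v_i\partial_jf_{k-1}-v_j\partial_if_{k-1}$. Euler's identity then gives

$$\sum_{i,j}w_iv_j\,(X_{ij}f)_{k-1}\equiv k\,f_k\qquad\text{modulo }\langle w,v\rangle,\ \langle v,v\rangle.$$

So $f_k[w]$ is within $\mathrm{poly}\cdot s^\theta<1$ of $\mathcal J$, while $w$ is within $1/d$ of a typical point. This contradicts Lemma 3(b).

*Step 3: the cutoff.* Let $\Gamma_{k+1}$ be the set of atypical points. Its $t_k$-neighborhood has measure $e^{-\Omega(d^{1/3})}$. By Step 1, every point with $\|\nabla f\|<t_1$ lies in one of $\Gamma_2,\dots,\Gamma_{k+1}$. Put

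$$\chi(z)=\prod_{l=2}^{k+1}\min\big\{1,\operatorname{dist}(z,\Gamma_l)/t_{l-1}\big\}.$$

The factor indexed by $l$ is $1/t_{l-1}$-Lipschitz and equals $1$ outside the corresponding neighborhood. By Step 2,

$$\Pr(\chi<1)+\mathbb E\|\nabla\chi\|\le\mathrm{poly}\cdot t_k^\theta+e^{-\Omega(d^{1/3})}.$$

This is at most $d^{-A}$ for large $A'$. Define $A_1$ by $d^{-A_1}=t_1$. ∎

Let $y_s$ be $f/s$ clipped to $[-1,1]$. It equals $y$ outside $\{|f|<s\}$, and $\nabla y_s=s^{-1}\mathbf 1_{|f|<s}\nabla f$ almost everywhere.

**Lemma 6.** *(a) For every $A$ there is $A_2$ with $\Pr(|f|<d^{-A_2})\le2d^{-A}$.*

*(b) There is $A_0$ with $d^{-A_0}\le\Lambda(f)\le d^{\nu+2}$.*

*Proof.* (a) By Lemma 5, $\Pr(\|\nabla f\|<d^{-A_1})\le d^{-A}$. Apply Lemma 4(a), with $g=f$, to the remaining points.

(b) The upper bound follows from $|\Delta f|\le CdN$. For the lower bound, take $\chi$ from Lemma 5 with $A=\nu+1$. For all $s\le d^{-A_2}$, the function $\chi y_s$ takes each of the values $\pm1$ with probability at least $d^{-\nu}/4$. Cheeger's inequality and the bound on $\mathbb E\|\nabla\chi\|$ give

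$$s^{-1}\,\mathbb E\big[\chi\mathbf 1_{|f|<s}\|\nabla f\|\big]\ge d^{-\nu-1}.$$

Where $\chi>0$ we have $\|\nabla f\|\ge d^{-A_1}$. Integrating by parts,

$$-\mathbb E[y_s\Delta f]=s^{-1}\,\mathbb E\big[\mathbf 1_{|f|<s}\|\nabla f\|^2\big]\ge d^{-\nu-1-A_1}.$$

The left side differs from $\Lambda(f)$ by at most $\mathrm{poly}\cdot\Pr(|f|<s)$. By (a) with a larger $A$, we can choose $s$ to make this less than half of the lower bound. ∎

### A.5 From Labels to Taylor Forms

**Proposition 7.** *For every $B$ there is $B''$ such that the following holds. Let $p$ be $B$-tame, with $\mathcal L(p)\le d^{-B''}$ and $\Lambda(p)\ge\Lambda(f)$. Let $\mathcal T\subseteq\mathbb S$ have measure at least $1-d^{-B''}$. Then there are a point $w$ within $d^{-B-2}$ of $\mathcal T$, a number $\omega\ge1-2/d$, and a form $e$ of low strength such that*

$$\|p_k[w]-\omega f_k[w]-e\|\le1.$$

*Proof.* The function $\varphi=p-(1-1/d)f$ has $\Lambda(\varphi)\ge d^{-A_0-1}$. Take $\chi$ from Lemma 5 with $A$ large, and let $s\le d^{-A_2}$. Replacing $y$ by $\chi y_s$ and integrating by parts gives

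$$\Big|\Lambda(\varphi)-s^{-1}\mathbb E\big[\chi\mathbf 1_{|f|<s}\langle\nabla\varphi,\nabla f\rangle\big]\Big|\le\mathrm{poly}\cdot d^{-A},$$

where the polynomial does not depend on $A$. Fix $A$ so that the right side is at most $d^{-A_0-1}/2$. The integrand is at most poly. Hence there is $Q=\mathrm{poly}\ge d$, independent of $s$, such that

$$\Omega_0=\big\{|f|<s,\ \ \|\nabla f\|\ge1/Q,\ \ \langle\nabla p,\nabla f\rangle\ge(1-1/d)\|\nabla f\|^2\big\}$$

has measure at least $s/Q$. Enlarge $Q$ so that it also bounds the first two derivatives of $f$ and $p$ in the charts $\psi_w$. Now fix $s$ to be a sufficiently small inverse power of $d$, put $s'=sQ^5$, and define $B''$ by $d^{-B''}=s^3$.

We show that $\Omega_1=\Omega_0\cap\{|p|>s'\}$ is small. From $w\in\Omega_1$, take the random step of Lemma 4 with $\rho=sQ^2$. With probability at least $1/10$, we have $\|v\|\le\rho Q$, and the coordinate $t$ along $\nabla f(w)$ has $|t|\ge\rho$ and sign opposite to that of $p(w)$. On this event:

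- $f(w')$ has the sign of $t$, because the linear term has size at least $sQ$ and the other terms total at most $s+s^2Q^7$;
- $|p(w')-p(w)|\le\rho Q^2\le s'/2$.

So $|p|-yp\ge s'$ at $w'$. Since $w'$ is uniform when $w$ is, $\mathcal L(p)\ge s'\Pr(\Omega_1)/10$. It follows that $\Pr(\Omega_1)\le s^2$.

The set $\Omega=(\Omega_0\setminus\Omega_1)\cap\mathcal T$ therefore has measure at least $s/(2Q)\ge(s')^{1+\theta}$. On it, $|f|,|p|\le s'$ and $\|\nabla f\|\ge(s')^\theta$. Apply Lemma 4(b) with $g=f$, $h=p$, $l=k$ and $s'$ in place of $s$. The ideal there has $k+1$ generators, all of degree below $k$, so its degree-$k$ elements have low strength.

Finally, the ratio defining $\omega$ is at least $1-1/d$ on $\Omega$ and is $Q^{O(1)}$-Lipschitz nearby. As $w$ is within $(s')^\theta$ of $\Omega$, we get $\omega\ge1-2/d$. ∎

### A.6 The Student's Tensor

For $\xi\in\mathbb R^N$, write $W(\xi)=\sum_i\xi_ix_i^{\otimes k}$.

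**Proposition 8.** *For suitable $B_0$, $K$ and polynomial $m$, with probability at least $1-d^{-2}$, the solution of (1) satisfies*

$$\big\|T/\|T\|-W(\xi)\big\|^2\le C\delta$$

*for a unit vector $\xi$ with $\xi_i\operatorname{sign}\alpha_i\ge\tau/\sqrt N$ for all $i\in I$.*

*Proof. Parameters.* Set $B_0=A_0+\nu+1$ and $B=B_0+\nu+3$, and take $B''$ from Proposition 7. Then take $K>k$ large in terms of $B_0$ and $B''$.

The polynomials with $\max_l\|P_l\|\le d^{B_0}$ form a bounded set of dimension at most $d^{K+1}$. On it, the summands of $\hat{\mathcal L}$ and $\hat\Lambda$ are bounded and Lipschitz, with polynomial constants. By Hoeffding's inequality and a net, $m=d^{O(K)}$ samples make both estimates uniformly accurate to $d^{-K}$, with probability at least $1-d^{-2}$.

*The vector $\xi$.* Let $\xi$ be $\alpha/\sigma$ clipped coordinatewise to $[-\beta,\beta]$, with $\sigma>0$ chosen so that $\|\xi\|=1$. Such a $\sigma$ exists because $|I|\beta^2>1$, and it satisfies $\sigma\le\sqrt N$. This gives the stated bound on $I$, and also $\tau^3\sqrt N\le\langle\xi,\alpha\rangle\le\sqrt N$. Moreover,

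$$\langle\xi,\alpha\rangle=\sigma+\beta\|\alpha-\sigma\xi\|_1.\tag{8}$$

*A feasible point.* Let $\bar f$ be the degree-$K$ Taylor polynomial of $f$ at the origin. Its degree-$k$ form is $F$. All its forms have norm at most $CN$, and by (3) those of degree at least $k$ have norm at most $C\sqrt N$. Since $\mathbb E|\langle x_i,z\rangle|^l\le Cd^{-l/2}$,

$$\mathbb E|f-\bar f|+\mathbb E|\Delta(f-\bar f)|\le d^{\nu+2-K/2}.$$

Also $\mathcal L(f)=0$. Thus $(1+1/d)\bar f/\Lambda(f)$ is strictly feasible. With the split $F=W(\sigma\xi)+W(\alpha-\sigma\xi)$, equations (3) and (8) bound the objective of $\bar f$ by $\langle\xi,\alpha\rangle+C\delta\sqrt N$.

Now multiply the solution $(p,T,S)$ of (1) by $(1+1/d)\Lambda(f)$, which leaves $T/\|T\|$ unchanged. The rescaled $p$ satisfies the hypotheses of Proposition 7, and optimality gives

$$\|T\|+\beta\|S\|_*\le\langle\xi,\alpha\rangle+C\delta\sqrt N,\qquad\sum_{l\ge k}\|P_l\|\le C\sqrt N/\delta.\tag{9}$$

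Exponentially small errors in solving (1) affect none of these conclusions.

*Moving the base point to the origin.* For $z\in\mathbb S$,

$$\|p_k[z]-P_k\|\le C\sum_{l>k}\|P_l(z,\cdot)\|,$$

where $P_l(z,\cdot)$ is the contraction in one index. Any matrix $M$ with $d$ columns satisfies $\|Mz\|\le d^{-1/3}\|M\|$ outside a set of measure $e^{-\Omega(d^{1/3})}$, by the cap bound applied to its right singular vectors.

Let $\mathcal T$ consist of the typical points at which this bound holds for every $P_l$ with $l>k$. Combine Proposition 7 with (4), (9) and $d^{-1/3}\le\delta^2$. We obtain $\omega\ge1-2/d$ and a form $e$ of low strength with

$$P_k=\omega F+e+E,\qquad\|E\|\le C(\delta+\omega\delta^2)\sqrt N,\qquad\|e\|\le C(\delta^{-1}+\omega)\sqrt N.$$

*Testing the solution.* Let $\xi'$ satisfy $\|\xi'\|_\infty\le\beta$ and $\langle\xi',\alpha\rangle\ge\tau^3\sqrt N$. Then $\|W(\xi')\|\le C$, and Lemma 3(a) gives $|\langle W(\xi'),e\rangle|\le C\delta^2\|e\|$. Therefore

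$$\langle W(\xi'),P_k\rangle\ge\omega\big(\langle\xi',\alpha\rangle-C\delta^2\sqrt N\big)-C\delta\sqrt N\ge\langle\xi',\alpha\rangle-C\delta\sqrt N.$$

By (3), $W(\xi')$ has operator norm at most $(1+1/d)\beta$ as a $d^a\times d^{k-a}$ matrix. Since $P_k=T+S$, this implies

$$\langle W(\xi'),T\rangle+\beta\|S\|_*\ge\langle\xi',\alpha\rangle-C\delta\sqrt N.\tag{10}$$

First take $\xi'=\beta\operatorname{sign}\alpha$, for which $\langle\xi',\alpha\rangle\ge4\sqrt N$. By (9), $\beta\|S\|_*\le2\sqrt N$, so (10) gives $\|T\|\ge\sqrt N/C$.

Next take $\xi'=\xi$. Subtracting (10) from (9) gives $\|T\|-\langle W(\xi),T\rangle\le C\delta\sqrt N$. Divide by $\|T\|$ and use $\|W(\xi)\|^2\le1+1/d$. ∎

### A.7 Proof of Theorem 1

*Clipping.* By (3) and the polar decomposition, there are orthonormal families $(u_i)$ and $(v_i)$ whose members are within $1/(dN)$ of $x_i^{\otimes a}$ and $x_i^{\otimes(k-2a)}$, respectively. Hence $W(\xi)$ is within $3/d$ of $\sum_i\xi_i\,u_i\otimes u_i\otimes v_i$.

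Clipping singular values is the Euclidean projection onto a convex set, so it is $1$-Lipschitz. It acts by a contraction on one mode, so it does not increase the operator norms of the other flattenings. On the orthogonal tensor above, it clips the coefficients. By Proposition 8, therefore,

$$T'=\sum_ic_i\,u_i\otimes u_i\otimes v_i+E',\qquad\|E'\|^2\le C\delta N,$$

where $|c_i|\le1$ for all $i$ and $c_i=\operatorname{sign}\alpha_i$ for $i\in I$. All three flattenings of $T'$ have operator norm at most $1$.

Put $\zeta=\delta^{1/4}$ and $\iota=\zeta^{1/2}=\mu^{1/48}$. Call $i\in I$ *good* if $E'(u_i,\cdot,\cdot)$, $E'(\cdot,u_i,\cdot)$ and $E'(\cdot,\cdot,v_i)$ have norm at most $\zeta$. By Bessel's inequality, at most $C\zeta^2N\le\varepsilon N/2$ indices in $I$ are not good.

*Every good point is found.* Fix a good $i$, and write the Gaussian vector in step 3 as $g=g_iv_i+g^\perp$. By the Gaussian series bound and Markov's inequality, $\|T'(\cdot,\cdot,g^\perp)\|_{\rm op}\le4\sqrt{a\log d}$ with probability at least $1/2$. Independently, $g_i\ge100\sqrt{a\log d}$ with probability $d^{-O(a)}$. When both events occur,

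$$\|T'(\cdot,\cdot,g)/g_i-c_iu_iu_i^\top\|_{\rm op}\le0.05 .$$

So $\hat u$ and $\hat u'$ make angles of tangent at most $1/4$ with the line through $u_i$. Polynomially many trials achieve this for all good $i$, except with probability $d^{-2}$.

Suppose $h,h'\perp u_i$ have norm at most $t\le1/4$. Then

$$\|T'(u_i+h,u_i+h',\cdot)-c_iv_i\|\le t^2+2\zeta,$$

because $\|T'(h,h',\cdot)\|\le t^2$ and the other error terms come from the three small slices of $E'$. The new tangent is thus at most $t/2+3\zeta$. The same holds in the other two modes, so after the iterations all tangents are at most $7\zeta$.

It follows that $\hat x$ is within $C\zeta$ of $\pm x_i$. Then $|\langle T',\hat x^{\otimes k}\rangle|\ge1-C\zeta$, and $\hat x$ is accepted.

*Pruning.* View $T'$ as a $d^a\times d^{k-a}$ matrix of operator norm at most $1$, and let $x,x'$ be accepted. Then $T'^\top x^{\otimes a}$ is within $\sqrt{2\iota}$ of $\pm x^{\otimes(k-a)}$, and $T'x'^{\otimes(k-a)}$ is within $\sqrt{2\iota}$ of $\pm x'^{\otimes a}$. Evaluate $\langle x^{\otimes a},T'x'^{\otimes(k-a)}\rangle$ in both ways. With $t=|\langle x,x'\rangle|$, we get

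$$t^a(1-t)\le t^a-t^{k-a}\le3\sqrt\iota.$$

If $t>1/2$, then $x$ is within $C\iota^{1/4}=C\mu^{1/192}$ of $\pm x'$. Every accepted point is therefore this close, up to sign, to a returned one. This proves item 1.

If $t\le1/2$, then $t^k\le(6\sqrt\iota)^{k/a}\le1/(2N)$, since $k\ge100\nu^2a$. So the $k$-th tensor powers of any $N$ or fewer returned points have a Gram matrix of norm at most $2$.

Suppose a returned $x$ is farther than $\iota^{1/4}$ from every $\pm x_i$. The orthogonal part of $T'$ contributes at most

$$\max_i|\langle v_i,x^{\otimes(k-2a)}\rangle|\le1-\sqrt\iota/2+1/d$$

to $|\langle T',x^{\otimes k}\rangle|$. Hence $|\langle E',x^{\otimes k}\rangle|\ge\sqrt\iota/4$. If there are $n$ such points, then $\min(n,N)\,\iota/16\le2\|E'\|^2$, so $n\le C\delta N/\iota\le\varepsilon N$. This proves item 2. Two returned points cannot be near the same $\pm x_i$, which bounds the length of the list.

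*Signs.* Suppose both derivatives are positive, so that the normalization in Section A.1 does not negate $\alpha$. All but $\varepsilon N$ indices of $I$ are good in both runs. For such an index, let $\hat x$ be an output of the first run near $\epsilon x_i$, where $\epsilon=\pm1$. The two clipped tensors take the values $\epsilon^k\operatorname{sign}\alpha_i+o(1)$ and $\epsilon^{k+1}\operatorname{sign}\alpha_i+o(1)$ at $\hat x$. These determine both $\epsilon$ and $\operatorname{sign}\alpha_i$. ∎

### A.8 Proof of Corollary 2

Take $k$ even. By Appendix B, $\kappa(u)=\sum_l\kappa_lu^l$ with all $\kappa_l\ge0$ and $\kappa_k>0$. The Schur product theorem and (3) give $\mathbf K\succeq(\kappa_k/2)\mathrm{Id}$. Since $0$ is feasible, optimality gives $\alpha^\top\mathbf K\alpha\le Y^\top\alpha$. Hence $\|\alpha\|\le2\sqrt N/\kappa_k$.

Let $i$ be memorized, and let $\alpha'$ be the coefficient vector of $f_{-i}$, with $\alpha'_i=0$. Put $r=1-Y_if_{-i}(x_i)\ge\frac12$, so that $\partial_i\Phi(\alpha')=-rY_i$. Let $t=\min\{C_{\rm svm},\,1/(2\kappa(1)+2\lambda)\}$, where $C_{\rm svm}=\infty$ for regression. Then

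$$\Phi(\alpha')-rY_i\alpha_i\le\Phi(\alpha)\le\Phi(\alpha'+tY_i\mathbf e_i)\le\Phi(\alpha')-rt/2.$$

The first inequality uses convexity and the optimality of $\alpha'$ in the other coordinates. Thus $Y_i\alpha_i\ge t/2$.

Choose $\tau$ below both $t\kappa_k/4$ and the memorized fraction. Then $I$ contains every memorized example, the classifier is admissible, and $\operatorname{sign}\alpha_i=Y_i$ on those examples. Theorem 1 applies. ∎

## Appendix B: Relevant Kernels

1. **RBF.** Here $\kappa(u)=e^{-2\gamma}e^{2\gamma u}$ with $\gamma>0$, and all Taylor coefficients are positive.
2. **Laplace.** Here $\kappa(u)=e^{-\sqrt2\gamma}\exp\big(\sqrt2\gamma(1-\sqrt{1-u})\big)$. The series of $1-\sqrt{1-u}$ has positive coefficients in all positive degrees, so all coefficients of $\kappa$ are positive.
3. **NTK.** Let $\phi(u)=\big(u(\pi-\arccos u)+\sqrt{1-u^2}\big)/\pi$. Then $\phi(0)=1/\pi$, $\phi'(0)=1/2$ and $\phi''(u)=1/(\pi\sqrt{1-u^2})$. So its coefficients are non-negative, and positive in even degrees. The ReLU NTK $\Theta_L$ of fixed depth $L\ge1$ is defined by $\Theta_0=\phi_0=u$, $\phi_L=\phi\circ\phi_{L-1}$ and $\Theta_L=\Theta_{L-1}\cdot(\phi'\circ\phi_{L-1})+\phi_L$. Its coefficients are non-negative, summable, and at least those of $2^{1-L}\phi$. All even coefficients are therefore positive.
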